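# General Mean-Field Games Need Not Have a Computable Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that no algorithm learns the time-dependent Nash equilibria (NEs) of all general mean-field games (GMFGs), whatever its supply of samples and time. The games considered have finitely many states and actions, a discount factor $\gamma$, and rewards and transitions that are affine in the population with rational coefficients. Every computable Brouwer fixed-point problem is first realized as the first-date equilibrium problem of such a game, so some of these games have no computable NE. Even under Lasry–Lions monotonicity, no algorithm approximates the first equilibrium action. The main theorem gives one game in which every learning algorithm, almost surely, leaves exploitability above $\gamma/60$ at infinitely many dates. In contrast, when the population dynamics are contractive, polynomially many samples make the exploitability small at all dates.

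## 1. Introduction

**Motivating example.** A large population of advertisers enters a new market with known budgets. Every day each of them bids against a random rival, and the outcome decides her reward and her next budget. The market does not start in a steady state, so its equilibrium is a time-dependent flow. Suppose the platform owns a perfect simulator and may compute for as long as it likes. Can it find this flow? Failing that, can it recommend bids so that, from some day on, advertisers gain little by ignoring them?

Guo, Hu, Xu and Zhang [13] built the GMFG framework for questions of this kind. Under contraction conditions they prove that stationary and time-dependent NEs are unique, and they learn the stationary one to any prescribed distance. They also stress that time dependence separates an infinite-horizon mean-field game (MFG) from a Markov decision process. One might expect that, without contraction, learning merely becomes expensive.

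**Our work.** We show that, for games with random pairwise meetings, both questions have negative answers in general. The results hold for every rational $\gamma\in(0,1)$.

1. The first-date equilibrium actions can reproduce the fixed points of an arbitrary computable map. Consequently, some games have no computable NE, even with transitions that ignore the population (Theorem 1 and Corollary 1).
2. In one fixed monotone game, no algorithm that is given the initial distribution can estimate the first equilibrium action with error below $1/2$ (Theorem 2).
3. In one fixed game with four actions, no algorithm produces play that is eventually a $(\gamma/60)$-equilibrium. Softmax smoothing and population-dependent policies do not help (Theorem 3).
4. If the population dynamics are contractive, small exploitability at all dates is learnable, with no assumption on best responses (Theorem 4).

The negative results use a continuum of players, an infinite horizon and a prescribed initial distribution. Finite-player discounted stochastic games, finite-horizon MFGs and stationary MFGs with such data all have algebraic equilibria, which quantifier elimination finds.

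**Related works.** Existence of time-dependent discounted equilibria is proved in [24]. Learning guarantees usually assume contraction or strong regularization [8, 13], or monotonicity [19, 20]. Finite-horizon approximations of infinite-horizon equilibria have explicit rates under conditions on the Lipschitz constants [2]. Without structure, finite-horizon games are statistically learnable within a given model class [14].

The closest negative result is by Yardim, Goldman and He [28], who prove PPAD-completeness for stationary and finite-horizon MFGs. Those problems remain computable. Richter and Wong [23] give an economy with no computable equilibrium, but its preferences are general computable functions, whereas our games are finite tables of rationals. Undecidability is also known for equilibria with side constraints [26] and for particular learning dynamics [1]. Here the task is to find any equilibrium by any method. The distinction between small exploitability and small distance to an equilibrium is studied for finite games in [11].

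Several tools are borrowed. Lemma 1 is due to Orevkov [18] and Baigger [3], and our proof uses the geometry described in [6]. Saturated linear circuits come from [25], gates enforced by indifference from [9], and coin polynomials from the Bernoulli factory literature [16]. The use of heavy discounting in Theorem 2 is in the spirit of [4]. It is known that polynomial dynamics can compute [7, 12, 22], and the two-phase update in Lemma 4 is Branicky's [5]. We prove the version needed here, which must be realized by random meetings and must tolerate arbitrary real inputs.

**Notations.** $\mathcal P(\mathcal X)$ is the set of distributions on $\mathcal X$, $d_{TV}$ is total variation distance, and $\|\cdot\|$ is the maximum norm. We write $\operatorname{sat}(y)=\min\{1,\max\{0,y\}\}$.

## 2. Framework of pairwise GMFGs

### 2.1 The game and its equilibria

Let $\mathcal S$ and $\mathcal A$ be finite and let $\mathcal Z=\mathcal S\times\mathcal A$. A *pairwise GMFG* consists of a discount factor $\gamma$, an initial distribution $\mu_0$, and tables $\bar r:\mathcal Z^2\to[0,1]$ and $\bar P:\mathcal Z^2\to\mathcal P(\mathcal S)$, all rational. Against a population $\mathcal L\in\mathcal P(\mathcal Z)$,
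$$
r(z,\mathcal L)=\sum_{z'}\mathcal L(z')\bar r(z,z'),\qquad P(\cdot\mid z,\mathcal L)=\sum_{z'}\mathcal L(z')\bar P(\cdot\mid z,z').\tag{1}
$$
Thus each player meets one independent partner at each date. Every rational affine reward with values in $[0,1]$ has this form.

A policy $\pi=(\pi_t)_{t\ge0}$, with $\pi_t:\mathcal S\to\mathcal P(\mathcal A)$, generates the flow
$$
\mathcal L_t(s,a)=\mu_t(s)\pi_t(a\mid s),\qquad \mu_{t+1}=\Psi(\mu_t,\pi_t):=\sum_z\mathcal L_t(z)P(\cdot\mid z,\mathcal L_t).
$$
With this flow held fixed, let $V_t^\pi$ be the value of $\pi$ from date $t$, and let $V_t^\star,Q_t^\star$ be the optimal value and Q-functions. Put $\Delta_t=\sum_{s,a}\mathcal L_t(s,a)\,(V_t^\star(s)-Q_t^\star(s,a))\ge0$. The *exploitability at date $t$* is
$$
\mathcal E_t(\pi)=\sum_s\mu_t(s)\big(V_t^\star(s)-V_t^\pi(s)\big)=\sum_{\tau\ge t}\gamma^{\tau-t}\Delta_\tau,\tag{2}
$$
where the second equality follows by telescoping.

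**Definition 1.** A policy is an *NE* if $\mathcal E_0=0$, and an *$\epsilon$-NE* if $\mathcal E_0\le\epsilon$. It is an *eventual $\epsilon$-NE* if $\mathcal E_t\le\epsilon$ for all sufficiently large $t$.

By (2), an NE has $\mathcal E_t=0$ for all $t$. An NE always exists. Indeed, $Q_t^\star$ is continuous in $\pi$ for the product topology. The Kakutani–Fan–Glicksberg theorem therefore applies to the correspondence sending $\pi$ to the policies supported on the maximizers of every $Q_t^\star(s,\cdot)$. The NEs so obtained, and those constructed below, are optimal from every state, as required in [13].

An $\epsilon$-NE can always be found by search. Rational policies that are uniform after some date are dense, and $\mathcal E_0$ can be evaluated to any accuracy by truncation.

### 2.2 Background: computability

A point, policy or flow is *computable* if a program returns each of its coordinates to any requested accuracy. We say that $X$ *computes* $Y$ if a program does this for $Y$ while requesting approximations of $X$. A map $f$ is computable if one program computes $f(u)$ from $u$. Such a map is continuous, and its minimum over a rational box can be computed [27].

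For $b\in\{0,1\}$, let $\mathsf H_b$ be the set of $e$ such that program $e$ halts on input $e$ with output $b$. A *separator* is a binary sequence $\omega$ with $\omega_e=b$ for all $e\in\mathsf H_b$. We use three classical facts.

- **(F1)** No separator is computable. With probability one, a sequence of fair coins computes no separator [15].
- **(F2)** Every separator computes an infinite path through every computable infinite binary tree [10, 15].
- **(F3)** Every program can be translated into a counter machine [17]. This is a finite control with finitely many nonnegative counters, which it increments, decrements and tests for zero. In particular, such a machine can issue any computable sequence of commands from a finite alphabet.

A *learner* is a program that tosses fair coins and calls the simulator of [13] on rational arguments, with no bound on samples or time. For a fixed pairwise GMFG, the simulator can itself be imitated with coins. Hence everything a learner produces is computed from a sequence of fair coins.

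## 3. Solutions of GMFGs cannot be computed

### 3.1 Universality

When actions are bit strings, let $x_t\in[0,1]^d$ be the population mean of the first $d$ bits at date $t$.

**Theorem 1 (Universality of GMFG solutions).** *Let $f:[0,1]^d\to[\frac14,\frac34]^d$ be computable and let $\gamma\in(0,1)$ be rational. From a program for $f$ one can construct a pairwise GMFG with discount factor $\gamma$ such that*
$$
\{x_0:\ \pi\text{ is an NE}\}=\{u:\ f(u)=u\}.
$$
*Its transitions do not depend on the population, and each of them leads to one fixed state with probability $1/2$.*

The construction has three steps.

**Step A.** The population records its first action frequencies $u=x_0$.

**Step B.** It searches forever for evidence that $f_i(u)>u_i$ or that $f_i(u)<u_i$. On finding some, it raises an alarm $o_i^+$ or $o_i^-$. Alarms are population means with values in $[0,1]$.

**Step C.** The first $d$ action bits are forecasts. Bit $i$ is rewarded according to the next date's value of
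$$
D_{t,i}=2x_{t,i}-1+2(o^+_{t,i}-o^-_{t,i}).\tag{3}
$$
Each date's players imitate the next date's, so an alarm travels backward without being weakened by discounting. Lemma 2 below makes this precise.

We apply the theorem to the following map.

**Lemma 1 (Orevkov, Baigger).** *There is a computable $f:[0,1]^2\to[\frac14,\frac34]^2$ each of whose fixed points computes a separator.*

**Corollary 1 (No computable NE).** *There is a game as in Theorem 1 in which the first-date policy of every NE computes a separator. No NE of this game is computable, and a learner computes one with probability zero. Conversely, every separator computes an NE of every pairwise GMFG.*

*Proof.* The first two claims follow from Theorem 1, Lemma 1 and (F1). For the converse, compose $\mathcal E_0$ with a computable surjection from $\{0,1\}^{\mathbb N}$ onto the policies. The zeros of this computable function are the paths of a computable infinite tree, so (F2) applies. ∎

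**Lemma 2 (Backward propagation).** *Suppose that, for some $\lambda>0$, switching action bit $i$ from $0$ to $1$ always changes $Q_t^\star$ by $\lambda D_{t+1,i}$. Let $t_0\le t_1$, and assume that*

- *$o^+_{t_1+1,i}\ge\frac{19}{20}$;*
- *$o^-_{t,i}\le\frac1{20}$ for $t_0<t\le t_1+1$;*
- *$\Delta_t\le\lambda/10$ for $t_0\le t\le t_1$.*

*Then $x_{t_0,i}\ge\frac45$. With the two alarms exchanged, $x_{t_0,i}\le\frac15$.*

*Proof.* We have $\Delta_t\ge\lambda(1-x_{t,i})D_{t+1,i}$. So for $t_0\le t\le t_1$, the bound $D_{t+1,i}\ge\frac12$ forces $x_{t,i}\ge\frac45$. If $t>t_0$, this in turn gives $D_{t,i}\ge\frac35-\frac1{10}=\frac12$. The backward induction starts from $D_{t_1+1,i}\ge-1+\frac95$. The other case is symmetric. ∎

### 3.2 Monotone games

The usual alternative to contraction is the Lasry–Lions condition
$$
\sum_z(\mathcal L(z)-\mathcal L'(z))\,(r(z,\mathcal L)-r(z,\mathcal L'))\le0\quad\text{for all }\mathcal L,\mathcal L'.\tag{4}
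$$

**Theorem 2 (Monotone GMFGs).** *For every rational $\gamma\in(0,1)$ there are tables $\bar r,\bar P$ with two actions, a state $s^\circ$, and a computable sequence of rational initial distributions $\mu_0^e$ with the following properties. The transitions are deterministic and independent of the population, and (4) holds. If $e\in\mathsf H_b$, then every NE from $\mu_0^e$ has $\pi_0(1\mid s^\circ)=b$.*

*Hence no algorithm, given a rational $\mu_0$, always returns a rational number at distance less than $1/2$ from $\pi_0(1\mid s^\circ)$ for some NE $\pi$.*

**Remark 1.** Since $\epsilon$-NEs can be computed, no computable tolerance $\epsilon(\mu_0)>0$ ensures that the first action of an $\epsilon$-NE is within $1/3$ of that of an NE. Under (4) alone, exploitability rates therefore cannot be turned into computable rates for the distance to equilibrium.

## 4. Approximate solutions cannot be learned

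The previous results concern exact optimality. The main theorem tolerates a constant loss at every date, and finitely many arbitrary mistakes.

**Theorem 3 (Impossibility of learning).** *For every rational $\gamma\in(0,1)$ there is a pairwise GMFG with four actions and the following property. If $(\mathcal L_t)$ is the flow of an eventual $(\gamma/60)$-NE, then every sequence of distributions $(\hat{\mathcal L}_t)$ with*
$$
\limsup_{t\to\infty}d_{TV}(\hat{\mathcal L}_t,\mathcal L_t)<\tfrac12
$$
*computes a separator. Consequently, for every learner, with probability one:*

*(a) any policy that it produces has $\mathcal E_t>\gamma/60$ for infinitely many $t$;*

*(b) any flow $(\hat{\mathcal L}_t)$ that it produces satisfies $\sup_t d_{TV}(\hat{\mathcal L}_t,\mathcal L_t^\star)\ge\frac12$ for every NE flow $(\mathcal L_t^\star)$.*

On finite spaces $W_1$ and $d_{TV}$ are equivalent. So (b) excludes convergence in the metric $\sup_tW_1$ that [13] uses for time-dependent equilibria.

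### 4.1 Standard remedies and their limits

**Smoothing.** Suppose $\pi_t(a\mid s)\propto\exp(cQ_t^\star(s,a))$ along the policy's own flow. Then $\Delta_t\le(\log4)/c$. If $c\ge60\log4/(\gamma(1-\gamma))$, such a softmax equilibrium is an eventual $(\gamma/60)$-NE, so it is not computable.

**Population-dependent policies.** A time-independent rule $\pi(s,\mu)$, as in [13, 21], may be trained to be an $\epsilon$-NE from every initial distribution. It then has $\mathcal E_t\le\epsilon$ at all dates. No computable rule achieves this in our game for $\epsilon=\gamma/60$.

**Replanning.** Choose computable dates $0=t_0<t_1<\cdots$, and on each block $[t_k,t_{k+1})$ play an algebraic finite-horizon NE from the current distribution. On that block $\mathcal E_t\le\gamma^{t_{k+1}-t}/(1-\gamma)$. The bad dates in (a) can thus be made sparse, so "infinitely many" cannot be improved to "a positive fraction".

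Our games are large and specially built, and we make no claim about typical ones.

### 4.2 Computing by random meetings

Approximately optimal players cannot be trusted to calculate, so the transitions must perform Step B. The search must also restart after each alarm, although the alarm depends continuously on the policy. We use two lemmas.

A *coin polynomial* is a function $v\mapsto\mathbb E\,\varphi(\zeta_1,\dots,\zeta_m)$. Here the $\zeta_l$ are independent Bernoulli variables whose means are specified coordinates of $v$, and $\varphi$ takes rational values in $[0,1]$. Equivalently, it arises by identifying variables in a rational multi-affine map of a cube into $[0,1]$. This class is closed under composition. A *coin network* is a recursion $v(t+1)=F(v(t),\xi(t))$, with rational $v(0)$ and input $\xi(t)\in[0,1]^d$, in which each coordinate of $F$ is a coin polynomial.

**Lemma 3.** *For every coin network there are an integer $m$ and pairwise transitions with $\mathcal A=\{0,1\}^d$ and a single initial state, with the following property. Each later state contains the player's last action and a string of public bits. Under every policy, the mean of the public bits at dates $tm+1,\dots,(t+1)m$ is $v(t)$, for the input $\xi(t)=x_{tm}$.*

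A *switched program* has registers $y\in[0,1]^k$ with rational initial values, and finitely many rational affine tests $\ell_j:[0,1]^k\to[-1,1]$. For each string $\sigma$ of test outcomes it has a rational affine update $F_\sigma(y,\xi)\in[0,1]^k$. Put
$$
\eta_n=4^{-n}/100,\qquad\text{so that}\quad\sum_{n\ge0}\eta_n=1/75.
$$
Given registers $y^n$, call $\sigma$ *admissible at step $n$* if $\sigma_j=1$ whenever $\ell_j(y^n)\ge\eta_n$, and $\sigma_j=0$ whenever $\ell_j(y^n)\le-\eta_n$.

**Lemma 4.** *For every switched program there is a coin network whose variables include $y$, together with computable times $0=T_0<T_1<\cdots$, such that for every input the values $y^n=y(T_n)$ satisfy:*

*(i) $y^{n+1}$ is within $\eta_n$ of*
$$
\mathcal C_n=\operatorname{conv}\{F_\sigma(y^n,\xi(t)):\ \sigma\text{ admissible at step }n,\ T_n\le t<T_{n+1}\};
$$
*(ii) for $T_n\le t\le T_{n+1}$, the point $y(t)$ is within $\eta_n$ of the segment $[y^n,y^{n+1}]$.*

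## 5. Proof of the main results

### 5.1 Proof of Lemma 1

Let $J=[\frac14,\frac34]$. A string $\omega_0\cdots\omega_{n-1}$ addresses a closed interval of level $n$ in the middle-third Cantor set of $J$. Discard the string if some program $e<n$ halts on input $e$ within $n$ steps with output $1-\omega_e$. Let $C_n$ be the union of the remaining intervals. These sets are nonempty and decreasing. A point of $\bigcap_nC_n$ computes its address, which is a separator.

Put $K_n=(C_n\times J)\cup(J\times C_n)$ and $m_n=\min C_n$. Let $p:[0,\infty)\to J^2$ move, during $[n,n+1]$, linearly from $(m_n,m_n)$ to $(m_{n+1},m_n)$ and then to $(m_{n+1},m_{n+1})$. Then $p(\tau)\in K_n$ whenever $\tau\ge n$. For $u\in J^2$ define
$$
\tau(u)=\sum_{n\ge0}\big(1-2^n\operatorname{dist}(u,K_n)\big)_+,\qquad f(u)=u+2^{-\tau(u)}\big(p(\tau(u))-u\big),
$$
with $f(u)=u$ when $\tau(u)=\infty$. Thus $f$ maps $J^2$ into itself.

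To compute $f(u)$ within $2^{-k}$, search simultaneously for a partial sum exceeding $k$ and for an $n$ with $2^n\operatorname{dist}(u,K_n)>1$. One search succeeds. In the first case $u$ itself is accurate enough. In the second case all later terms vanish, so $\tau(u)$ can be computed.

If $N$ is the first index with $u\notin K_N$, then $N\le\tau(u)<\infty$. Hence $p(\tau(u))\in K_N$ and $f(u)\ne u$. Every fixed point therefore lies in all $K_n$, and so has a coordinate in $\bigcap_nC_n$. Extend $f$ to $[0,1]^2$ by first projecting onto $J^2$. ∎

### 5.2 Proof of Theorem 1

**The search machine.** Let $U_i^\pm=\{u\in[0,1]^d:\pm(f_i(u)-u_i)>0\}$. A *cube* is a pair $(c,k)$ with $k\ge2$ and $c\in2^{-k}\mathbb Z^d\cap[0,1]^d$. It is a *certificate for $(i,\pm)$* if every $u\in[0,1]^d$ with $\|u-c\|\le3\cdot2^{-k}$ lies in $U_i^\pm$. Certificates can be enumerated. Since $U_i^\pm$ is relatively open, each of its points satisfies $\|u-c\|\le2^{-k}$ for some certificate.

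By (F3), take a counter machine, started with empty counters, that treats every certificate infinitely often as follows. It waits $k$ steps. It then pushes the first $k+4$ binary digits of
$$
q_j^\pm=(1+c_j\pm2^{1-k})/4
$$
into a register $R_j^\pm\in[0,1]$, last digit first. Pushing a digit $b$ means $R\leftarrow(R+b)/2$, so afterwards $|R_j^\pm-q_j^\pm|\le2^{-k}/16$. Finally it issues a *check* with label $(i,\pm)$. The check succeeds if all the numbers
$$
R_j^+-\frac{1+u_j}4,\qquad\frac{1+u_j}4-R_j^-\qquad(j=1,\dots,d)\tag{5}
$$
are positive. Substitution gives the following margins.

> **(M)** If $\|u-c\|\le2^{-k}$, all the numbers (5) are at least $\frac3{16}2^{-k}$. If $\|u-c\|>3\cdot2^{-k}$, one of them is at most $-\frac3{16}2^{-k}$.

**A circuit for the machine.** A *saturated circuit* is a recursion
$$
v_{n,j}=\operatorname{sat}(\ell_{n,j}),\qquad \ell_{n,j}=\ell_j(u,v_{n-1},v_{n,1},\dots,v_{n,j-1}),\qquad n\ge1,\tag{6}
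$$
with finitely many rational affine functions $\ell_j$.

Such a circuit runs a counter machine exactly. Store the control state in indicator bits, and a counter of value $c$ as $X=2^{-c}$. Increment, decrement and zero test are $X/2$, $\operatorname{sat}(2X)$ and $\operatorname{sat}(2X-1)$. For a bit $b$ and $y\in[0,1]$ we have $by=\operatorname{sat}(y+b-1)$, which provides Boolean logic and selection between updates.

Using $\min\{y,y'\}=y-\operatorname{sat}(y-y')$ on $[0,1]$, the circuit also obtains the minimum $\chi$ of the saturated numbers (5). Let each alarm start at $0$ and follow $o\leftarrow\operatorname{sat}(2o+b\chi)$, where $b$ indicates a check with its label. By (M),
$$
o_i^\pm\equiv0\ \text{ if }u\notin U_i^\pm,\qquad o_i^\pm\text{ is eventually }1\ \text{ if }u\in U_i^\pm.\tag{7}
$$
Store $u$ in $d$ gates that copy their previous values. Then $u$ enters only through $v_0$, and the other coordinates of $v_0$ are bits.

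**The game.** An action consists of $d$ forecast bits and one bit $\tilde a_j$ for each gate. The states are the initial state $s^\circ$, a blank state, and the elements of $\mathcal A$. The first two are read as all-zero strings.

Each transition leads to the blank state with probability $1/2$. Otherwise the new state is the action just played. When leaving $s^\circ$, the gate bits of this new state are replaced by the initial values of the circuit, with the player's forecast bits in the positions of $u$.

For $t\ge1$, let $v_t$ be the mean of the gate bits in the actions. Let $v_0$ be the initial value of the circuit for $u=x_0$. At date $t\ge1$ the mean of the gate bits in the states is $v_{t-1}/2$. Thus $\ell_{t,j}$ and $D_{t,i}$ are affine in $\mathcal L_t$, with the alarms read from $v_t$. Give reward $1/2$ in $s^\circ$, and elsewhere
$$
r=\frac12+\kappa\sum_i b_iD_{t,i}+\kappa\sum_j\tilde a_j(\ell_{t,j}-v_{t,j}).
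$$
Here $b$ is the forecast stored in the player's state, and $\kappa>0$ is a rational small enough to keep $r$ in $[0,1]$. Each action bit affects just one additive term of the player's own rewards. So Lemma 2 applies with $\lambda=\gamma\kappa/2$.

In an NE all $\Delta_t$ vanish. Hence $v_{t,j}>0$ implies $\ell_{t,j}\ge v_{t,j}$, and $v_{t,j}<1$ implies $\ell_{t,j}\le v_{t,j}$. This is (6), so (7) holds with $u=x_0$. If $f_i(u)>u_i$, Lemma 2 gives $u_i\ge\frac45$, contradicting $f_i(u)\le\frac34$. The case $f_i(u)<u_i$ is symmetric. Thus $f(u)=u$.

Conversely, let $f(u)=u$. Let players draw independent bits with means $x_0=u$, $x_{t,i}=\frac12$ for $t\ge1$, and $v_t$ given by (6). The alarms vanish, so $D_{t,i}=0$ for $t\ge1$. Every bit played is optimal. ∎

### 5.3 Proof of Theorem 2

**A saddle-point problem.** Take a counter machine that starts with $e$ in its first counter and reaches an absorbing control state $h^b$ exactly when $e\in\mathsf H_b$. Implement it by a circuit (6), so that only $v_0$ depends on $e$. For a parameter $u\in[0,1]$, append two gates $\operatorname{sat}(u+h^0-1)$ and $\operatorname{sat}(h^1-u)$ that feed nothing.

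Suppose there are $k$ gates, and number their evaluations by $m=(n-1)k+j$. Let $\Lambda$ bound the absolute values of all coefficients. Choose $\beta=\gamma^q$, with $q$ a positive integer, such that $2\Lambda\beta<1-\beta$. For arbitrary sequences $v,w$ in $[0,1]$, define
$$
\Phi(u,v;w)=\sum_{m\ge1}\beta^m\big[v_m+2w_m(\ell_m-v_m)\big],
$$
where $\ell_m$ is evaluated at $u$ and the earlier entries of $v$. Then
$$
\max_w\Phi=\sum_m\beta^m\psi(\ell_m,v_m),\qquad\psi(\ell,y)=\ell+|y-\ell|.
$$

Fix $u$. Let $v^\star,\ell^\star$ be the true run of the circuit, and put $\delta_m=|v_m-v_m^\star|$. Since $v_m^\star=\operatorname{sat}(\ell_m^\star)$, we have $\psi(\ell_m^\star,v_m)=\psi(\ell_m^\star,v_m^\star)+\delta_m$. Also $\psi$ is $2$-Lipschitz in $\ell$, and $|\ell_m-\ell_m^\star|\le\Lambda\sum_{l<m}\delta_l$. Summing gives
$$
\max_w\Phi(u,v;w)-\max_w\Phi(u,v^\star;w)\ge\Big(1-\frac{2\Lambda\beta}{1-\beta}\Big)\sum_m\beta^m\delta_m\ge0.
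$$
Along the true run, only the two appended gates depend on $u$. Their values of $\psi$ are $h^0u$ and $h^1(1-u)$. Therefore, if $e\in\mathsf H_b$, every minimizer of $\max_w\Phi$ has $u=b$.

**The game.** There are $2k+1$ permanent types of equal mass: a chooser, $k$ workers and $k$ auditors. A state consists of a type, a clock and a bit. The clock has a special value at date $0$ and then counts modulo $p=qk$. Call the dates $np$, $n\ge1$, *active*.

The chooser starts in $s^\circ$ and stores her first action forever. Its mean is $u$. Worker $j$ starts with a bit of mean $v_{0,j}$, and overwrites it with her action at each active date. At date $np$, the mean actions of worker $j$ and auditor $j$ are $v_{n,j}$ and $w_{n,j}$. This defines the transitions and $\mu_0^e$.

We have $\gamma^p\Phi=\sum_{n\ge1}\gamma^{np}\Phi_n$, where
$$
\Phi_n=\sum_j\beta^j\big[v_{n,j}+2w_{n,j}(\ell_{n,j}-v_{n,j})\big].
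$$
This is affine in $(u,v_{n-1},v_n)$ and, separately, in $w_n$. Since type masses are fixed, it equals $\sum_{z,z'} M(z,z')\mathcal L_{np}(z)\mathcal L_{np}(z')$ for a fixed rational matrix $M$. We take $M(z,z')=0$ unless both clocks are active, $z$ is a chooser or worker, and $z'$ is an auditor. For a small rational $\kappa>0$ set
$$
\bar r(z,z')=\tfrac12-\kappa M(z,z')+\kappa M(z',z).
$$
Then $\bar r(z,z')+\bar r(z',z)=1$, so (4) holds with equality.

Against a flow with means $(u,v,w)$, a policy with means $(u',v',w')$ earns
$$
\frac1{2(1-\gamma)}-\kappa\gamma^p\big[\Phi(u',v';w)-\Phi(u,v;w')\big].
$$
All means in $[0,1]$ are attainable. In an NE, therefore, $\Phi(u,v;w')\le\Phi(u',v';w)$ for all $u',v',w'$. So $(u,v)$ minimizes $\max_w\Phi$, and $u=b$ when $e\in\mathsf H_b$. Rounding the answers of an algorithm with error below $1/2$ would give a computable separator, contrary to (F1). ∎

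### 5.4 Proof of Lemma 3

Pad the coin polynomials so that each uses $m$ coins. A player carries one public bit per network variable and $d$ further visible input bits. On leaving the initial state, she draws the former with means $v(0)$ and copies her action into the latter.

Later dates are grouped into rounds of length $m$. At the $l$-th date of a round she records her partner's public and input bits. At the end of the round she redraws each public bit with the probability $\varphi$ of its coin polynomial, taking the $l$-th coin from the $l$-th record. She also copies her current action into her input bits. This uses finitely many states and a rational table $\bar P$.

The law of the visible bits is constant during a round. By (1), the $m$ records are independent draws from that law. The new means are therefore $F(v(t),\xi(t))$. ∎

### 5.5 Proof of Lemma 4

**A comparator.** For $s\in[-1,1]$ and $g,\nu\in[0,1]$, let
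$$
G(g,s,\nu)=(1-\nu)\big(g+g(1-g)s\big)+\nu/2.
$$
Since $g+g(1-g)s=g^2+2g(1-g)\frac{1+s}2$, this is a coin polynomial in $g$, $\frac{1+s}2$ and $\nu$.

Iterate $g\leftarrow G(g,s_t,\nu_t)$ with $s_t\ge\underline s>0$ and $0<\underline\nu\le\nu_t\le\bar\nu$. After one step, $g\ge\underline\nu/2$. While $g<\frac12$, its next value is at least $\min\{\frac12,(1+\underline s/2)g\}$. Once $g\ge\frac12$ it stays so, and the next value $g'$ satisfies
$$
1-g'\le(1-\underline s/2)(1-g)+\bar\nu/2.
$$
Hence
$$
1-g\le2\bar\nu/\underline s\quad\text{after }3+5\underline s^{-1}\log(1/\underline\nu)\text{ or more steps.}\tag{8}
$$
No wait is needed if $g$ starts at $1$. Symmetric statements hold for $s_t\le-\underline s$.

**The network.** With primes denoting next values, set
$$
\begin{aligned}
&\rho'=\rho(1-\rho^2),\qquad p'=(1-\rho^2)p+\rho^2(1-q),\qquad q'=(1-\rho^2)q+\rho^2p,\\
&(g^\pm)'=G\big(g^\pm,\ \pm(q-\tfrac12)-\tfrac\rho2,\ \rho^5\big),\qquad \hat\sigma_j'=G\big(\hat\sigma_j,\ell_j(y),\rho^5\big),\\
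&\hat y'=(1-g^+)\hat y+g^+\bar F,\qquad y'=(1-g^-)y+g^-\hat y.
\end{aligned}
$$
Here $\bar F$ is the mean of $F_\sigma(y,\xi)$ for independent bits $\sigma_j$ with means $\hat\sigma_j$. All updates are coin polynomials. Start with a small rational $\rho_0$, with $p=\frac12+\rho_0$ and $q=\frac12$, with $\hat y=y=y^0$, and with all comparators at $0$.

**The clock.** The complex number $z=(p-\frac12)+\mathrm i(q-\frac12)$ obeys $z'=(1-\rho^2+\mathrm i\rho^2)z$. Write $z_t=\kappa_t\rho_te^{\mathrm i\theta_t}$, with $\theta_0=0$ and
$$
\theta_{t+1}-\theta_t=\arctan\frac{\rho_t^2}{1-\rho_t^2}.
$$
We have $\rho_t\downarrow0$ and $\sum_t\rho_t^3=\rho_0$. Thus $1\le\kappa_t\le\exp(\sum_t\rho_t^4)\le2$. Both $\theta_{t+1}-\theta_t$ and $\log(\rho_t/\rho_{t+1})$ lie in $[\rho_t^2,2\rho_t^2]$. In particular, $\theta_t\to\infty$.

Let $T_n$ and $T_n'$ be the first times at which $\theta_t\ge2\pi n$ and $\theta_t\ge2\pi n+\pi$. They are computable from the signs of the rationals $q_t-\frac12$. Fix $n$ and put $\varrho=\rho_{T_n}\le\rho_0e^{-\pi n}$. Below, implied constants depend only on the program, and $\rho_0$ is chosen small in terms of them.

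While $\theta_t\in[2\pi n-1,2\pi n+2\pi+1]$, we have $\rho_t=\Theta(\varrho)$. Crossing an arc of fixed length in this range takes $\Theta(\varrho^{-2})$ steps. In $W=\lceil\varrho^{-3/2}\rceil$ steps the angle moves only $O(\varrho^{1/2})$. By (8), a comparator whose input has had one sign and size $\Omega(\varrho)$ for $W$ steps is within $O(\varrho^4)$ of the corresponding bit.

The input of $g^\pm$ is $\rho_t(\pm\kappa_t\sin\theta_t-\frac12)$. It is at most $-\rho_t/4$ when $\pm\sin\theta_t\le\frac18$, and at least $\rho_t/4$ when $\pm\sin\theta_t\ge\frac34$. We obtain the following, using $g^-(0)=0$ when $n=0$.

- On $[T_n,T_n']$, $g^-=O(\varrho^4)$. Moreover $g^+\ge\frac12$ for $\Omega(\varrho^{-2})$ steps of $[T_n+W,T_n')$.
- On $[T_n',T_{n+1}]$, $g^+=O(\varrho^4)$. Moreover $g^-\ge\frac12$ for $\Omega(\varrho^{-2})$ of these steps.

**One cycle.** During the first half, $y$ moves by $O(\varrho^2)$ in total. A test with $|\ell_j(y^n)|\ge\eta_n\ge\varrho$ therefore keeps its sign and has size at least $\varrho/2$. From time $T_n+W$, its comparator is correct up to $O(\varrho^4)$. Round these comparators and leave the others unchanged. This shows that $\bar F$ is within $O(\varrho^2)$ of $\mathcal C_n$ on $[T_n+W,T_n')$. By convexity,
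$$
\operatorname{dist}(\hat y',\mathcal C_n)\le(1-g^+)\operatorname{dist}(\hat y,\mathcal C_n)+g^+\,O(\varrho^2).
$$
Hence $\operatorname{dist}(\hat y(T_n'),\mathcal C_n)\le2^{-\Omega(\varrho^{-2})}+O(\varrho^2)=O(\varrho^2)$.

During the second half, $\hat y$ moves by $O(\varrho^2)$. The point $y(t)$ is a convex combination of $y(T_n')$ and values of $\hat y$ from this half. At time $T_{n+1}$, the weight of $y(T_n')$ is $2^{-\Omega(\varrho^{-2})}$. This proves (i) and (ii) with error $O(\varrho^2)\le\varrho\le\eta_n$. ∎

### 5.6 Proof of Theorem 3

Take $f$ from Lemma 1 and the search machine of Section 5.2. Let the machine also treat every cube infinitely often, with the label *display*.

**The program.** We use a switched program with the following registers and tests.

- Each control state of the machine has an indicator register, compared with $\frac12$ and rewritten at every step.
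- Each counter has registers $X,Y$, initially $1$. An increment halves $X$ and a decrement halves $Y$. The zero test is $X-\frac34Y>0$.
- The registers $R_j^\pm$ and a *memory* $u\in[0,1]^2$ have the tests (5).
- There are four alarms $o_i^\pm$, each compared with $\frac13$ and with $\frac23$, and one display register.
- A *token* $(w_0,\dots,w_5)$ has each coordinate compared with $\frac13$. Write $e_0,\dots,e_5$ for its unit vectors, with indices modulo $6$.

The update $F_\sigma$ reads all comparisons from $\sigma$ and performs one step of the machine. The machine registers are left unchanged if $\sigma$ indicates no unique control state. A display check writes $1$ to the display on success and $0$ on failure. The *place* $j$ is the least index with a positive token test, or $0$ if there is none. It determines the remaining updates.

- **Place $0$.** An alarm is set to $1$ if it exceeds $\frac13$, or if a check with its label is issued and succeeds. The token is set to $e_1$ if some alarm currently exceeds $\frac23$, and to $e_0$ otherwise.
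- **Place $j\ge1$.** All alarms are set to $0$, and the token is set to $e_{j+1}$. If $j\in\{3,4\}$, the memory is set to $\xi$.

Other registers are unchanged. Initially the token is $e_4$ and the alarms are $0$.

**The game.** Apply Lemma 4 and then Lemma 3. Give reward $\frac12$ in the initial state, and elsewhere
$$
r=\frac12+\frac1{12}\sum_{i=1}^2(2b_i-1)D_{t,i}.
$$
Here $b$ is the player's last action, and the alarms in (3) are means of public bits. Since $|D_{t,i}|\le3$, this reward lies in $[0,1]$. It depends on the player's own state only through $b$, so Lemma 2 applies with $\lambda=\gamma/6$. Fix an arbitrary policy.

**The machine runs correctly.** We argue by induction on the step $n$. The control registers are within $\frac1{100}$ of their intended bits. After $a$ increments and $a'\le a$ decrements, the intended values of a counter's registers are $2^{-a}$ and $2^{-a'}$. By Lemma 4(i), their relative errors are at most $\sum_l2^{l+1}\eta_l=0.04$.

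So $X-\frac34Y$ is at least $0.18\cdot2^{-n}$ if $a=a'$, and at most $-0.2\cdot2^{-n}$ otherwise. Every admissible $\sigma$ thus performs the correct machine step. In particular, the schedule of checks is computable and independent of the policy.

**Episodes.** Say that the token is *on edge $(j,j+1)$* if it is within $\frac1{100}$ of $[e_j,e_{j+1}]$. Every admissible $\sigma$ then has place $j$ or $j+1$. An episode starts at a step $n_0$ with the token on edge $(3,4)$ and all alarms at most $\frac1{100}$. The first episode starts at step $0$.

Step $n_0$ overwrites the memory, clears the alarms and leads to edge $(4,5)$. Step $n_0+1$ may partly overwrite the memory. It clears the alarms and leads to edge $(5,0)$. Since the alarms are low, step $n_0+2$ sends the token to $e_0$ from either place.

Let $n_1\in[n_0+3,\infty]$ be the first later step at which some alarm is at least $\frac12$. Until then the token stays at $e_0$, up to the error in Lemma 4(i).

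If $n_1$ is finite, that alarm exceeds $\frac13$ with a margin, so it is at least $0.99$ at step $n_1+1$. The token is then on edge $(0,1)$. It advances from either place, so it is on edges $(1,2)$, $(2,3)$ and $(3,4)$ at steps $n_1+2$, $n_1+3$ and $n_1+4$. The alarms are cleared on the way, and the next episode starts at $n_1+4$.

During steps $n_0+2,\dots,n_1$ the memory changes only by the errors $\eta_n$. Let $u^\star$ be its value at step $n_1+1$, or its limit if $n_1=\infty$. Then
$$
\operatorname{dist}\big(u^\star,\ \operatorname{conv}\{\xi(t):T_{n_0}\le t<T_{n_0+2}\}\big)\le\tfrac1{75}.\tag{9}
$$

Consider a check of a cube $(c,k)$ during these steps. The machine waited $k$ steps before pushing its digits. So the extra error in $R_j^\pm$, the distance from the memory to $u^\star$, and the tolerance $\eta_n$ are each at most $4^{-k}/75$. Their sum is below the margin in (M). For every admissible $\sigma$, therefore,
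$$
\text{the check succeeds if }\|u^\star-c\|\le2^{-k},\text{ and fails if }\|u^\star-c\|>3\cdot2^{-k}.\tag{10}
$$
Suppose $u^\star\notin U_i^\pm$. Then no check sets $o_i^\pm$ during these steps. Inductively it stays at most $\frac1{75}$, so its comparison with $\frac13$ does not set it either. By Lemma 4(ii),
$$
o_i^\pm(t)\le\tfrac1{20}\quad\text{for }T_{n_0}\le t\le T_{n_1+1}.\tag{11}
$$

**Each finite episode contains a loss.** Suppose that $o_i^+$ reaches $\frac12$ at step $n_1$. The case of $o_i^-$ is symmetric. By (11), $u^\star\in U_i^+$. Hence $u^\star\notin U_i^-$ and $u_i^\star<f_i(u^\star)\le\frac34$. By (9), some $t'\in[T_{n_0},T_{n_0+2})$ has
$$
x_{t'm,i}=\xi_i(t')<\tfrac34+\tfrac1{75}<\tfrac45.
$$
Take $t_0=t'm$ and $t_1=T_{n_1+1}m$ in Lemma 2. Its first two conditions hold, by the bound $o_i^+(T_{n_1+1})\ge0.99$ and by (11) for $o_i^-$. Its conclusion fails. Thus $\mathcal E_t\ge\Delta_t>\gamma/60$ for some $t\in[t_0,t_1]$.

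**Conclusion.** An eventual $(\gamma/60)$-NE must therefore have an infinite episode. Every certificate is checked during that episode. If its limit $u^\star$ belonged to some $U_i^\pm$, then (10) would raise an alarm. So $f(u^\star)=u^\star$.

Now let $(\hat{\mathcal L}_t)$ be as in the theorem. Fix a step $N\ge n_0+2$ of the last episode such that, for all $n\ge N$, the total variation error at date $T_{n+1}m+1$ is below $\frac12-\eta_n$. Given $k$, search for a display check of a cube $(c,k)$ at a step $n\ge N$ such that the display bit has mean above $\frac12$ under $\hat{\mathcal L}_{T_{n+1}m+1}$.

By (10), such a check exists, and any such check has $\|u^\star-c\|\le3\cdot2^{-k}$. Hence $(\hat{\mathcal L}_t)$ computes $u^\star$, and by Lemma 1 it computes a separator. Since a policy computes its own flow, (a) and (b) follow from (F1). ∎

## 6. Extension: Learning under contractive population dynamics

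The conditions of [13] restrict both the best response and the population dynamics. A condition of the second kind alone removes the obstruction in Theorem 3.

**Assumption 1.** There is a known $d_3<1$ such that $\|\Psi(\mu,\pi)-\Psi(\mu',\pi)\|_1\le d_3\|\mu-\mu'\|_1$ for all $\mu,\mu'$ and all one-date policies $\pi$.

**Theorem 4.** *For pairwise GMFGs satisfying Assumption 1, a learner using*
$$
O\!\left(\frac{|\mathcal Z|^2\big(|\mathcal S|+\log(|\mathcal Z|/\delta)\big)}{\epsilon^2(1-d_3)^2(1-\gamma)^4}\right)
$$
*samples returns an eventually periodic rational policy that satisfies $\sup_t\mathcal E_t\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Put $H=1/(1-\gamma)$. An *$\eta$-solution* is an eventually periodic rational sequence $(\mu_t,\pi_t,V_t)$, starting from $\mu_0$ and with $V_t\in[0,H]^{\mathcal S}$, such that:

- $\|\mu_{t+1}-\Psi(\mu_t,\pi_t)\|_1\le\eta$;
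- $V_t$ is within $\eta H$ of both the optimal Bellman update and the $\pi_t$-update of $V_{t+1}$, taken at the population $\mu_t\otimes\pi_t$.

Every pairwise GMFG has one. The NE of Section 2.1 satisfies these relations exactly. By compactness, $(\mu_t,V_t)$ takes arbitrarily close values at two dates. Repeat the segment between them and round to rationals. Since a candidate can be checked in finite time, enumeration finds an $\eta$-solution.

Query each pair $z$ at each point-mass population $\delta_{z'}$. By Hoeffding's inequality and a union bound over subsets of $\mathcal S$, taking $O(\eta^{-2}(|\mathcal S|+\log(|\mathcal Z|/\delta)))$ samples for each $(z,z')$ estimates all of $\bar r$ within $\eta$ and all of $\bar P$ within $\eta$ in $\ell_1$, with probability at least $1-\delta$. Return the policy of an $\eta$-solution of the estimated game. It is a $2\eta$-solution of the true game.

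By Assumption 1, the true state flow stays within $\zeta=2\eta/(1-d_3)$ of $(\mu_t)$ in $\ell_1$. By (1), both $r$ and $P$ are $1$-Lipschitz in $\ell_1$. Both Bellman residuals along the true flow are therefore at most $(2\eta+\zeta)H\le2\zeta H$. Hence $V_t^\star$ and $V_t^\pi$ are within $2\zeta H^2$ of $V_t$, and $\mathcal E_t\le8\eta H^2/(1-d_3)$. Choose $\eta=\epsilon(1-d_3)/(8H^2)$. ∎

No polynomial bound on running time is claimed. The game of Corollary 1 satisfies Assumption 1 with $d_3=\frac12$, so Theorem 4 cannot be strengthened to an arbitrarily small, prescribed distance from an exact NE.

## References

[1] G. P. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871.

[2] U. Aydın, T. Başar, N. Saldi. Approximation of discrete-time infinite-horizon mean-field equilibria via finite-horizon mean-field equilibria. arXiv:2509.01039.

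[3] G. Baigger. Die Nichtkonstruktivität des Brouwerschen Fixpunktsatzes. *Arch. Math. Logik Grundlag.* 25, 1985.

[4] M. Boldrin, L. Montrucchio. On the indeterminacy of capital accumulation paths. *J. Econom. Theory* 40, 1986.

[5] M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.* 138, 1995.

[6] V. Brattka, S. Le Roux, J. S. Miller, A. Pauly. Connected choice and the Brouwer fixed point theorem. arXiv:1206.4809.

[7] R. Cardona, E. Miranda, D. Peralta-Salas. Turing universality of the incompressible Euler equations and a conjecture of Moore. arXiv:2104.04356.

[8] K. Cui, H. Koeppl. Approximately solving mean field games via entropy-regularized deep reinforcement learning. *AISTATS*, 2021.

[9] C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39, 2009.

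[10] R. G. Downey, D. R. Hirschfeldt. *Algorithmic Randomness and Complexity.* Springer, 2010.

[11] K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39, 2010.

[12] D. S. Graça, M. L. Campagnolo, J. Buescu. Computability with polynomial differential equations. *Adv. Appl. Math.* 40, 2008.

[13] X. Guo, A. Hu, R. Xu, J. Zhang. A general framework for learning mean-field games. arXiv:2003.06069.

[14] J. Huang, N. He, A. Krause. Model-based RL for mean-field games is not statistically harder than single-agent RL. *ICML*, 2024.

[15] C. G. Jockusch, R. I. Soare. $\Pi^0_1$ classes and degrees of theories. *Trans. Amer. Math. Soc.* 173, 1972.

[16] M. S. Keane, G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 1994.

[17] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[18] V. P. Orevkov. A constructive mapping of the square onto itself displacing every constructive point. *Soviet Math. Dokl.* 4, 1963.

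[19] J. Pérolat et al. Scaling mean field games by online mirror descent. *AAMAS*, 2022.

[20] S. Perrin et al. Fictitious play for mean field games: continuous time analysis and applications. *NeurIPS*, 2020.

[21] S. Perrin et al. Generalization in mean field games by learning master policies. *AAAI*, 2022.

[22] Positivity is undecidable for polynomial maps. arXiv:2612.22225.

[23] M. K. Richter, K.-C. Wong. Non-computability of competitive equilibrium. *Econom. Theory* 14, 1999.

[24] N. Saldi, T. Başar, M. Raginsky. Markov–Nash equilibria in mean-field games with discounted cost. *SIAM J. Control Optim.* 56, 2018.

[25] H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.

[26] M. Ummels, D. Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. *Log. Methods Comput. Sci.* 7, 2011.

[27] K. Weihrauch. *Computable Analysis.* Springer, 2000.

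[28] B. Yardim, A. Goldman, N. He. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.
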